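# Spare Clocks: The Price of Fitting Multiple Temporal Scales to Information Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network clock groups the timestamps of observed cascades into the rounds of the independent cascade (IC) model. The $k$-optimal clock problem (kOC) of DiTursi, Katsios and Bogdanov asks for the $k$ clocks, and the assignment of users to them, of maximum likelihood. It is NP-hard. We ask: *How many clocks does an efficient algorithm need to explain the data nearly as well as the best $k$?*

We give a randomized polynomial-time algorithm that returns $2^{O(k\log(2k)/\varepsilon^5)}$ clocks for any network and any set of cascades. Their expected log-likelihood is at most $\varepsilon M$ below that of the best $k$ clocks, where $M$ counts activations and exposures, weighted by the model's log-probabilities. The exponential dependence on $k$ is necessary when the IC probabilities are part of the input: for some $c>0$ and all large $k$, error $M/8$ with $2^{ck}$ clocks is Unique-Games-hard. For each fixed small $\varepsilon$, the answer thus lies between $2^{\Omega(k)}$ and $2^{O(k\log k)}$. For i.i.d. cascades and clocks with a bounded number of ticks, we extend the guarantee to unseen data.

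## I. Introduction

The IC model advances in rounds, whereas recorded cascades carry wall-clock timestamps. DiTursi, Katsios and Bogdanov [1] connect the two through a *network clock*, a partition of the timeline into intervals that serve as rounds. They find the single clock of maximum likelihood by dynamic programming. Since users keep different schedules, they also pose kOC, in which each user follows one of $k$ shared clocks, and prove it NP-hard. *Can groups of users and their clocks nevertheless be found efficiently, with a guarantee on the likelihood?*

The gadget of [1] shows how conflicts arise. A clock explains a response when exactly one of its ticks separates the response from an exposure. Suppose one user is exposed at time 1 and responds at time 4. Another has exposure and response times $(1,2)$ in one cascade and $(3,4)$ in a second. The first user needs one tick between times 1 and 4, and the second needs at least two. In a large dataset such conflicts occur at many times and scales, and they are coupled through the users.

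A $(1-1/e)$-approximation for kOC is stated in [1]. We show that its greedy step cannot be implemented efficiently, and that no constant ratio is attainable under Unique Games hardness. We therefore allow the algorithm *spare clocks*. One clock per user makes the optimization easy, but then nothing is shared among users. The question is whether a number of clocks independent of the data suffices.

This paper makes three contributions:

1. We give an additive approximation scheme for the full objective of [1] (Theorem 2). It uses $2^{O(k\log(2k)/\varepsilon^5)}$ clocks, regardless of the network, the cascades, the timeline and the IC probabilities. Its running time is polynomial in $k$ and $1/\varepsilon$ as well as in the instance.
2. We prove that $2^{\Omega(k)}$ clocks are necessary, both for this guarantee and for any fixed approximation ratio (Theorem 1). The reduction is from Unique Games and uses an inverse-polynomial spontaneous activation probability.
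3. We show that, for enough i.i.d. cascades, a variant of the algorithm competes on unseen data with the best $k$ clocks that have a bounded number of ticks (Theorem 3).

These guarantees concern likelihood. We do not claim recovery of ground-truth clocks, and the constants are too large to recommend the algorithm in practice.

## II. Problem formulation and complexity

### A. Preliminaries

We are given a directed network with $n$ nodes and $m$ cascades on the timeline $1,\dots,T$. A cascade $X$ activates a node $v$ at most once, at time $X(v)$. The IC parameters are the neighbor and spontaneous activation probabilities $p_n,p_e\in(0,1)$. Put
$$\Lambda=\ln(1/p_e),\qquad \theta=-\ln(1-p_n),\qquad \eta=-\ln(1-p_e).$$

We identify a clock with its set of *ticks* $\Delta\subseteq\{1,\dots,T-1\}$, where tick $\tau$ separates times $\tau$ and $\tau+1$. Let $\kappa(s,t)$ be the number of ticks between times $s$ and $t$. The default clock $\Delta_{max}$ of [1] is $\emptyset$.

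A *record* is a pair $(v,X)$. Its *end time* $t$ is $X(v)$ if $X$ activates $v$, and $T$ otherwise. Each in-neighbor that $X$ activates at a time $s<t$ contributes an *exposure* $(s,t)$ to the record.

Let $a_v$ be the number of activations of $v$, and $N=\sum_v a_v$. Let $N_x$ be the number of exposures, and $N_a$ the number of exposures in activated records (the active edges of [1]). We measure errors against
$$M=\Lambda(N+N_a)+\theta N_x.$$

### B. Likelihood improvement

An inactive node stays inactive through a clock interval with probability $(1-p_e)(1-p_n)^x$, where $x$ counts its in-neighbors activated in the previous interval. Intervals after its activation contribute nothing.

Consider a record with $d$ exposures, of which $d_j$ have $\kappa(s,t)=j$. Its log-likelihood improvement over the clock $\emptyset$ is
$$\begin{cases} g(d_1)-\theta(d-d_0-d_1)-\eta\,\kappa(1,t) & \text{if activated,}\\ -\theta(d-d_0)-\eta\,\kappa(1,t) & \text{otherwise,}\end{cases}\tag{1}$$
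where $g(x)=\ln\big[(1-(1-p_e)(1-p_n)^x)/p_e\big]$. The function $g$ is concave and increasing, with $g(0)=0$ and $g\le\Lambda$. Let $I_v(\Delta)$ be the sum of (1) over the records of $v$. Then $I_v(\emptyset)=0$ and $I_v\le\Lambda a_v$.

It is convenient to separate two parts of (1).

- The *payoff* of a record is $h(d_1)+\theta d_0$, where $h(x)=g(x)+\theta x$ for activated records and $h=0$ for the others.
- The *cost* of tick $\tau$ to $v$, written $c_v(\tau)$, is $\eta$ times the number of records of $v$ with end time greater than $\tau$. It is nonincreasing in $\tau$ and lies between $\eta(m-a_v)$ and $\eta m$.

Up to a constant independent of the clock, $I_v$ is total payoff minus total cost.

Give each exposure *weight* $\Lambda+\theta$ if its record is activated, and $\theta$ otherwise. The weight is at least $\max\{h(1),\theta\}$, so a record's payoff lies between zero and its total weight. All weights together sum to $M-\Lambda N$.

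### C. The multi-clock problem and its hardness

**Definition 1 [kOC].** The value of a set of clocks $\mathbb D$ is $I(\mathbb D)=\sum_v\max_{\Delta\in\mathbb D}I_v(\Delta)$. The problem is to attain $\mathrm{OPT}_k=\max_{|\mathbb D|\le k}I(\mathbb D)$.

The function $I$ is submodular [1], but a greedy step must maximize $\sum_v(I_v(\Delta)-b_v)_+$, where $b_v$ is the current value of $v$. The dynamic program of [1] takes positive parts separately for each cascade and interval, and so maximizes a different function. Theorem 1 rules out an efficient repair. It uses two known results.

A unique game is a bipartite graph with a permutation $\pi_{uw}$ of $[L]$ on each edge. A labeling $\sigma$ satisfies the edge if $\sigma(u)=\pi_{uw}(\sigma(w))$.

**Fact A.** *For every $\delta>0$ there is an $L$ for which it is NP-hard to distinguish games in which a $1-\delta$ fraction of the edges can be satisfied from games in which at most a $\delta$ fraction can.*

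This is Khot's conjecture [2], proved in the recent preprint [3, Theorem 1.1]. It may also be read as a hypothesis; only this subsection uses it.

For $f:[k]^L\to[0,1]$, let $\mathbb S_\rho(f)=\mathbb E f(x)f(x')$. Here $x$ is uniform, and each coordinate of $x'$ independently copies that of $x$ with probability $\rho$ and is uniform otherwise. Let $\mathrm{Inf}^{\le r}_\ell(f)$ be the usual degree-$r$ influence of coordinate $\ell$. It is convex in $f$, is at most 1, and sums to at most $r$ over $\ell$.

**Fact B** ([4, Theorem 4.4], combined with Gaussian hypercontractivity). *For all $k\ge2$, $\rho\in[0,1)$ and $\zeta>0$ there are $r$ and $\xi>0$, independent of $L$, such that*
$$\max_\ell \mathrm{Inf}^{\le r}_\ell(f)\le\xi\quad\Longrightarrow\quad \mathbb S_\rho(f)\le(\mathbb Ef)^{2/(1+\rho)}+\zeta.$$

**Theorem 1.** *Given Fact A, for every $\gamma\in(0,1/2)$ there is a $c>0$ such that, for all large $k$ and $K=\lfloor2^{ck}\rfloor$, it is NP-hard to distinguish*
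$$\mathrm{OPT}_k\ge(1-\gamma)\Lambda N_a\qquad\text{from}\qquad \mathrm{OPT}_K\le\gamma\Lambda N_a.$$
*This holds with two activations per cascade, $p_n=1/2$, inverse-polynomial $p_e$, and $M\le4\Lambda N_a$.*

*Proof.* Let $q=\lceil8/\gamma\rceil$. We may assume that $q$ divides $k$, by rounding $k$ down and halving $c$.

*Gadget.* A *block* consists of consecutive times numbered $0,\dots,2^q$. For $j\in[q]$, its level-$j$ *spans* are the pairs $(i2^j,(i+1)2^j)$ with $0\le i<2^{q-j}$. Given a clock, let $\beta_j$ be the fraction of level-$j$ spans containing exactly one tick. Any one $\beta_j$ can be made 1, but
$$\textstyle\sum_j\beta_j\le2.\tag{2}$$
Indeed, the maximal spans with exactly one tick do not overlap. The spans with exactly one tick inside a maximal one form a chain, whose total length is at most twice that of the maximal span.

*Instance.* Take a unique game. Create a node $(w,y)$ for every right vertex $w$ and every $y\in[k]^L$. Create a separate block for every pair $(u,\phi)$, where $u$ is a left vertex and $\phi=(\phi_1,\dots,\phi_L)$ is a tuple of maps $[k]\to[q]$ that take each value $k/q$ times.

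Now make the following uniform choices: an edge $(u,w)$, a tuple $\phi$, a level $j$, a point $x\in\prod_\ell\phi_\ell^{-1}(j)$, and a level-$j$ span $(s,t)$ of block $(u,\phi)$. The outcome defines a cascade. A fresh node, whose only edge points to $(w,x\circ\pi_{uw})$, is activated at time $s$, and its target is activated at time $t$.

List all outcomes with multiplicities proportional to their probabilities. Since $k,q,L$ are constants, the list has linear size. We have $N=2m$ and $N_a=N_x=m$.

Take $p_n=1/2$, and let $p_e$ be the largest power of $1/2$ not exceeding $\min\{1/(2nT),e^{-6/\gamma}\}$. Then $M\le4\Lambda m$, and all tick costs together are at most $\eta nmT\le m$. Call a cascade *explained* if its target's clock has $\kappa(s,t)=1$. By (1), an assignment explaining $z$ cascades has value between $\Lambda z-3m$ and $\Lambda z$, and $3m\le\gamma\Lambda m/2$. It therefore suffices to separate explained fractions $1-\gamma/2$ and $\gamma$.

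*Completeness.* Let $\sigma$ satisfy a $1-\gamma/2$ fraction of the edges. In block $(u,\phi)$, let clock $i\in[k]$ tick once in every span of level $\phi_{\sigma(u)}(i)$. Assign node $(w,y)$ to clock $y_{\sigma(w)}$. On a satisfied edge the target follows clock $x_{\sigma(u)}$, which uses level $j$. The cascade is explained.

*Soundness.* Fix $K$ clocks and an assignment. Let $f_{w,i}(y)$ indicate that $(w,y)$ follows clock $i$. For a left vertex $u$, put
$$\bar f_i(x)=\mathbb E_{w\mid u}f_{w,i}(x\circ\pi_{uw}),\qquad \mu_i=\mathbb E\bar f_i,\qquad \alpha_i=\mathbb E[\bar f_i(x)\mid\phi,j].$$
Then $\sum_i\mu_i=1$ and $\mathbb E\alpha_i=\mu_i$.

Draw two points $x,x'$ independently given a random $(\phi,j)$. The pairs $(x_\ell,x'_\ell)$ are independent, their law is invariant under permutations of $[k]$, and $x_\ell=x'_\ell$ with probability $q/k$. Hence $\mathbb E\alpha_i^2=\mathbb S_\rho(\bar f_i)$ with $\rho=(q-1)/(k-1)\le q/k$. By (2), the probability of an explained cascade given $u$ is at most
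$$\frac2q+\sum_i\mathbb E|\alpha_i-\mu_i|\le\frac2q+\sum_i\sqrt{\mathbb S_\rho(\bar f_i)-\mu_i^2}.$$

Apply Fact B with $\zeta=(\gamma/(4K))^2$. If no $\bar f_i$ has a degree-$r$ influence above $\xi$, then Cauchy–Schwarz and concavity bound the last sum by
$$\Big(\sum_i\mu_i^{(1-\rho)/(1+\rho)}-1\Big)^{1/2}+K\sqrt\zeta\le\sqrt{K^{2\rho}-1}+\gamma/4.$$
Choose $c$ with $2^{2cq}-1\le\gamma^2/16$. For such a vertex $u$, the explained probability is then at most $3\gamma/4$.

Suppose more than a $\gamma$ fraction of all cascades is explained. Then, with probability at least $\gamma/4$ over $u$, there are $i,\ell$ with $\mathrm{Inf}^{\le r}_\ell(\bar f_i)>\xi$. Label $u$ by $\ell$. By convexity, at least a $\xi/2$ fraction of its neighbors $w$ have $\mathrm{Inf}^{\le r}_{\pi_{uw}^{-1}(\ell)}(f_{w,i})\ge\xi/2$.

Each $w$ has at most $2rK/\xi$ coordinates with so large an influence on some $f_{w,i}$. Label $w$ by a random one, if there is any. The expected satisfied fraction is at least $\gamma\xi^2/(16rK)$, which does not depend on $L$. Taking $\delta$ smaller than this and than $\gamma/2$ in Fact A completes the proof. ∎

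**Corollary 1.** *Assume Fact A and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\alpha>0$ there is a $c>0$ such that, for all large $k$, no randomized polynomial-time algorithm using at most $2^{ck}$ clocks guarantees expected value $\alpha\,\mathrm{OPT}_k$. Nor does any guarantee $\mathrm{OPT}_k-M/8$.*

*Proof.* Take $\gamma$ small enough that both guarantees are at least $2\gamma\Lambda N_a$ in the first case of Theorem 1. No value exceeds $\Lambda N_a$, so the output exceeds $\gamma\Lambda N_a$ with constant probability. In the second case it never does. ∎

## III. An algorithm for multi-clock detection

Our algorithm, SPARE, solves a semidefinite relaxation, sorts the nodes into buckets by random hyperplanes, and fits one clock per bucket. Table I compares the guarantees.

| Algorithm | Problem | Clocks used | Guarantee |
|---|---|---|---|
| Dynamic program [1] | $k=1$ | 1 | Exact |
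| SPARE | kOC | $2^{O(k\log(2k)/\varepsilon^5)}$ | $\mathrm{OPT}_k-\varepsilon M$ in expectation |
| Any | kOC | at most $2^{ck}$ | Error $M/8$ is hard (Corollary 1) |

*Table I. Guarantees in polynomial time.*

**Theorem 2.** *For every instance, $k\ge1$ and $\varepsilon\in(0,1/3]$, SPARE returns a set $\mathbb D$ of $2^{O(k\log(2k)/\varepsilon^5)}$ clocks with*
$$\mathbb E\,I(\mathbb D)\ge\mathrm{OPT}_k-15\varepsilon M.$$
*Its running time is polynomial in $n,m,T,k$ and $1/\varepsilon$.*

Rescaling $\varepsilon$ removes the factor 15. On instances where $\mathrm{OPT}_k$ is at least a fixed fraction of $M$, the guarantee is multiplicative.

The main task is to show that a good clock exists for each bucket. Members of a bucket may be active at different times and scales. We assemble their clock from local pieces in such a way that errors do not accumulate across scales.

We use the parameters
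$$k'=2k+1,\quad Q=\lceil k'/\varepsilon^2\rceil,\quad B=\lceil(10k')^{3/\varepsilon}\rceil,\quad H=\Big\lceil\frac{9\pi k'}{\varepsilon^4}\ln\frac{8B^3k'}{\varepsilon^2}\Big\rceil.$$

We also use the following *greedy cut*. A nonnegative sequence of sum at most $S$ splits into at most $Q$ consecutive runs such that, in each run, the terms after the first sum to at most $S/Q$. To obtain it, extend each run as far as possible.

### A. Bounding the number of ticks

Let $F_v=2\Lambda a_v/(\varepsilon\eta m)$. Sort the nodes by increasing $a_v$ and apply the greedy cut with $S=N$. We call the runs *groups*. The budget $F_U$ of a group $U$ is the value $F_v$ of its first node.

**Lemma 1.** *There are $k'$ clocks and an assignment of value at least $\mathrm{OPT}_k-2\varepsilon\Lambda N$ in which each node of a group $U$ has at most $F_U$ ticks.*

*Proof.* Add $\emptyset$ to an optimal solution and let each node choose its best clock. Then $I_v\ge0$, so the cost to $v$ is at most $\Lambda a_v$. If $a_v\le m/2$, each tick costs at least $\eta m/2$, so $v$ has at most $F_v$ ticks.

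If $a_v>m/2$, keep only the first $\lfloor\Lambda/(\varepsilon\eta)\rfloor\le F_v$ ticks of its clock. Each affected record was paying more than $\Lambda/\varepsilon$ for ticks, so there are at most $\varepsilon a_v$ of them. By (1), each loses at most $\Lambda$. We now have at most $k'$ clocks and have lost at most $\varepsilon\Lambda N$.

Finally, move $v\in U$ to $\emptyset$ if its clock $\Delta$ has more than $F_U$ ticks. Such a node is not first in $U$, and $F_U<|\Delta|\le\max_{v'\in U}F_{v'}$. These ranges are disjoint for different groups, so at most $k'$ groups are affected. The loss is at most $k'\Lambda N/Q\le\varepsilon\Lambda N$. ∎

From now on fix a group $U$ and put $S=k'F_U$. For every $v\in U$,
$$\eta mS\le2k'\Lambda a_v/\varepsilon.\tag{3}$$

### B. Relaxation and rounding

Pad every clock with *dummy* ticks $-1,0,T,T+1$. A *context* is a tuple $\chi=(\chi_1,\chi_2,\chi_3,\chi_4)$ of four consecutive ticks of some padded clock. Let $A_t$ be the set of contexts with $\chi_2<t\le\chi_3$. Each clock has exactly one context in each $A_t$.

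View $\chi$ as an arc from $(\chi_1,\chi_2,\chi_3)$ to $(\chi_2,\chi_3,\chi_4)$. Clocks are then the source-to-sink paths of an acyclic graph with $O(T^4)$ arcs. The payoff of a record depends only on the context at its end time, and the cost of a tick $\tau$ can be charged to the context with $\chi_2=\tau$. Thus $I_v$ is a sum of arc values $I_v(\chi)$ along the path.

The relaxation maximizes $\sum_{v\in U}\sum_\chi p_v(\chi)I_v(\chi)$ over nonnegative flows $p_v,\omega$ and vectors $\mathbf u_v,\mathbf y_\chi$, subject to:

- **(S1)** Each $p_v$ has value 1, $\omega$ has value $k'$, $p_v\le\omega$, and $\sum_{\chi:\chi_2\ge1}\omega(\chi)\le S$.
- **(S2)** The vectors $\mathbf y_\chi$ obey flow conservation at every internal vertex.
- **(S3)** $\|\mathbf u_v\|=1$, $\langle\mathbf u_v,\mathbf y_\chi\rangle=p_v(\chi)$ and $\|\mathbf y_\chi\|^2=\omega(\chi)$. For each $t$, the vectors $\mathbf y_\chi$ with $\chi\in A_t$ are pairwise orthogonal.

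The solution of Lemma 1 is feasible. Replace its clocks that have more than $F_U$ ticks, which $U$ does not use, by $\emptyset$. Give the $k'$ clocks orthonormal vectors. Let $\mathbf u_v$ be the vector of $v$'s clock, and $\mathbf y_\chi$ the sum of the vectors of the clocks containing $\chi$.

As is customary, we treat the program as solved exactly. Constraints (S2) and (S3) are needed only for the estimates of Lemma 4, which tolerate exponentially small errors. Decompose each $p_v$ into paths to obtain a distribution $\mu_v$ on clocks.

Next we round the costs. Put $\omega(\tau)=\sum_{\chi:\chi_2=\tau}\omega(\chi)$ and apply the greedy cut to $\omega(1),\dots,\omega(T-1)$. On each run, let $\bar c_v$ be the first value of $c_v$, rounded up to a multiple of $\eta m/Q$. Then $\bar c_v$ is nonincreasing, satisfies $c_v\le\bar c_v\le\eta m$, and is one of at most $\binom{2Q}{Q}\le4^Q$ functions. The total decrease of $c_v$ is at most $\eta m$, so (3) gives
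$$\sum_\tau(\bar c_v(\tau)-c_v(\tau))\,\omega(\tau)\le2\eta mS/Q\le4\varepsilon\Lambda a_v.\tag{4}$$

**Algorithm 1: SPARE**

1. Split the nodes into groups, and perform Steps 2–5 for each group.
2. Solve the relaxation and compute the rounded costs $\bar c_v$.
3. Draw independent standard Gaussian vectors $\mathbf g_1,\dots,\mathbf g_H$.
4. Put nodes in the same *bucket* if they have the same $\bar c_v$ and the same signs $\operatorname{sgn}\langle\mathbf g_i,\mathbf u_v\rangle$ for all $i$.
5. For each nonempty bucket $P$, maximize $\sum_{v\in P}I_v(\Delta)$ by a longest-path computation.
6. Return all clocks found.

*Complexity.* The number of clocks is at most $Q\,4^Q2^H=2^{O(k\log(2k)/\varepsilon^5)}$. Each relaxation has at most $n+O(T^4)$ vectors, and at most $n$ buckets are nonempty. The running time is therefore polynomial. The constructions below are used only in the analysis.

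### C. Describing a clock scale by scale

Let $W$ be the total exposure weight in $U$. If $W=0$, then $\emptyset$ is optimal for every node of $U$, so assume $W>0$.

Give each time $t$ a segment of length $W/T$ plus the weight of the exposures in $U$ with an endpoint at $t$. Lay the segments in order along $[0,3W]$. Place ticks $0,\dots,T$ at their boundaries, and the outer dummy ticks at $-3W$ and $6W$. Represent each time by a uniformly random point of its segment.

Draw $\upsilon$ uniformly from $[0,1)$ and set $\ell_j=9WB^{\upsilon-j}$ for $j\ge0$. Using one shift uniform in $[0,\ell_0)$, cut the line into nested *cells* $(x,x+\ell_j]$. Each cell has $B$ children. We refer to these random choices as the *geometry*. Almost surely no time or tick lies on a cell boundary.

A *plan* is a finite set of *expanded* cells, closed under taking parents, together with a *pattern* for each expanded cell. The pattern marks each child 0, 1 or 2. Only children marked 2 may be expanded.

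We pass between clocks and plans as follows.

- Given a padded clock, call a cell *busy* if it contains at least two ticks. The *canonical plan* expands the busy cells and marks each child by its number of ticks, capped at 2.
- To *decode* a plan, place a point at the right end of every child that is marked 1 and contains no dummy tick. The decoded clock ticks in each gap between consecutive times that receives a point.

The *home* of an exposure $(s,t)$ is the smallest cell containing both times, if one exists. Let $i<j$ index its children containing $s$ and $t$. A plan certifies the exposure in two cases:

- It is *0-certified* if its home is not expanded, or if children $i,\dots,j$ are all marked 0.
- It is *1-certified* if its home is expanded, children $i$ and $j$ are marked 0, and the marks between them sum to 1.

An exposure with no home is never certified. The *certified payoff* of a record is computed like its payoff, with the numbers of certified exposures in place of $d_0,d_1$.

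Decoding places no point in the interior of an unexpanded cell, and no dummy tick lies between two times. So the decoded clock has exactly the certified number of ticks on each certified exposure. Its payoff is therefore at least the certified payoff.

**Lemma 2.** *Let each $v\in U$ draw a clock from $\mu_v$. In expectation over the clocks and the geometry, the total certified payoff of their canonical plans is at least the total payoff of the clocks minus $2\varepsilon W$.*

*Proof.* For a clock and a time, let $r$ be the distance to the nearest tick, and $R$ the distance between the outer ticks of the context. Call the time *safe at level $j$* if its whole context lies in one cell of length $\ell_j$ and $\ell_{j+1}<r$.

Suppose $\kappa(s,t)\le1$ and both times are safe, at levels $j_s$ and $j_t$. The clock interval of each lies within the context of the other. Hence $\ell_{j_t+1}<r_t\le R_s\le\ell_{j_s}$, and symmetrically, so $j_s=j_t$. Both times thus lie in one busy cell, in children that contain no tick. If these children coincide, then $\kappa=0$ and the home is not expanded. Otherwise the busy cell is the home, and the marks between the two children sum to $\kappa$. In both cases the exposure is certified with its true value.

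The loss is therefore at most the weight of the exposures with an unsafe endpoint. We now bound this weight.

Since $R\le9W$, the smallest $\ell_j\ge R$ equals $RB^{\upsilon'}$ with $\upsilon'$ uniform in $[0,1)$. This level cuts the context with probability $\mathbb EB^{-\upsilon'}\le1/\ln B$. Also, $\ell_{j+1}\ge r$ with probability at most $\ln(R/r)/\ln B$. So
$$\Pr[\text{unsafe}\mid R,r]\le\frac{1+\ln(R/r)}{\ln B}.\tag{5}$$

Fix any clock. Over one of its intervals, of length $l$, the integral of $\sqrt{R/r}$ is $2\sqrt{2Rl}$. Over the intervals in $[0,3W]$ we have $\sum l=3W$ and $\sum R\le15W$. By Cauchy–Schwarz, the integral over $[0,3W]$ is at most $2\sqrt{90}\,W<20W$.

Now choose an exposure endpoint with probability proportional to its weight; the total is $2W$. Each segment is at least as long as the endpoint weight at its time. Moreover $p_v\le\omega$, and $\omega$ is a combination of clocks of total mass $k'$. Hence $\mathbb E\sqrt{R/r}\le10k'$, and Jensen's inequality gives $\mathbb E\ln(R/r)\le2\ln(10k')$. By (5) and the choice of $B$, the endpoint is unsafe with probability at most $\varepsilon$. ∎

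Certified payoffs depend on few events per cell. For children $i\le i'<j$ of a cell $w$, where child $j$ contains a time, define the *run events*:

- $Z(i,j)$: $w$ is expanded and children $i,\dots,j$ are marked 0.
- $O(i,i',j)$: $w$ is expanded, children $i,\dots,i'$ and $j$ are marked 0, and the marks between $i'$ and $j$ sum to 1.

There are at most $B^3$ run events at $w$.

**Lemma 3.** *For a fixed geometry, the certified payoff of a record is a sum of one term per exposure that has a home. Each term is a fixed linear combination of the indicators of run events at the home and of the event that the home is unexpanded. The absolute values of its coefficients sum to at most four times the exposure's weight.*

*Proof.* The 0-certificate contributes two indicators, each with coefficient $\theta$.

Sort the record's $d$ exposures by starting time. Two with different homes cannot both be 1-certified, because the smaller home would lie within a child marked 0. Two with the same home, starting in children $i\le i'$, are both 1-certified exactly when $O(i,i',j)$ holds. In particular, the 1-certified exposures are consecutive.

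For integers $0\le x\le d$, write
$$h(x)=\sum_{r=1}^d\lambda_r(x-r+1)_+,$$
where $\lambda_1=h(1)$ and $\lambda_r=h(r)-2h(r-1)+h(r-2)$ for $r\ge2$. Since $h$ is concave and nondecreasing, $\sum_r|\lambda_r|\le2h(1)$.

If $x$ exposures are 1-certified, then $(x-r+1)_+$ counts the indices $e$ for which exposures $e$ and $e+r-1$ are both 1-certified. Assign each such indicator to exposure $e$. Its total is at most $2h(1)+2\theta$. ∎

### D. Building one clock per bucket

An event $E$ about clocks is *local at $t$* if the context in $A_t$ determines it. Let $\mathbf y_E$ be the sum of $\mathbf y_\chi$ over the contexts in $A_t$ for which it holds.

This vector does not depend on the choice of $t$. Indeed, every arc lies on a source-to-sink path, so by (S2) the family $(\mathbf y_\chi)$ is a linear combination of paths with vector coefficients. Then $\mathbf y_E$ is the sum of the coefficients of the clocks in $E$. By (S3),
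$$\langle\mathbf u_v,\mathbf y_E\rangle=\mu_v(E),\qquad\|\mathbf y_E\|^2\le k'.$$

The event that a cell is busy is local at every time inside the cell. If there is no such time, the event is sure or impossible. Run events of the canonical plan are local at any time in child $j$.

A bucket with signs $\sigma_1,\dots,\sigma_H$ has the vector
$$\mathbf z=\sqrt{\pi/2}\;H^{-1}\sum_i\sigma_i\mathbf g_i.$$
Call a member $v$ *accurate at $w$* if $|\langle\mathbf z,\mathbf y_E\rangle-\mu_v(E)|\le\varepsilon^2$ for every run event $E$ at $w$, and for every event "$x$ is busy" where $x$ is $w$, a child of $w$, or an ancestor of $w$.

**Lemma 4.** *For every geometry, node $v$ and cell $w$, the probability that $v$ is inaccurate at $w$ is at most $\varepsilon^2/k'$.*

*Proof.* Write $\mathbf u=\mathbf u_v$ and $s=\sqrt{\pi/(2H)}$. The signs depend only on the components of the $\mathbf g_i$ along $\mathbf u$. So $\mathbf z$ is distributed as $\alpha\mathbf u+s(\mathbf g-\langle\mathbf g,\mathbf u\rangle\mathbf u)$, where $\mathbf g$ is an independent standard Gaussian vector and $\alpha=\sqrt{\pi/2}\,H^{-1}\sum_i|\langle\mathbf g_i,\mathbf u\rangle|$. The error on $E$ is at most
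$$|\alpha-1|+s|\langle\mathbf g,\mathbf u\rangle|+s|\langle\mathbf g,\mathbf y_E\rangle|.$$
The variable $\alpha$ has mean 1 and is $s$-Lipschitz. By Gaussian concentration, each term exceeds $\varepsilon^2/3$ with probability at most $2\exp(-H\varepsilon^4/(9\pi k'))$.

The busy events of $w$ and its ancestors are nested and local at a common time. By (S3), their values $\langle\mathbf g,\mathbf y_E\rangle$ are partial sums of independent centered Gaussians, of total variance at most $k'$. Doob's exponential inequality gives the same tail bound for their maximum, however many ancestors there are.

A union bound over at most $B^3+B+3\le4B^3$ failures completes the proof. ∎

**Lemma 5.** *Fix the geometry, the Gaussian vectors and a bucket. There is a random plan with the following properties at every cell $w$.*

1. *If $v$ is accurate at $w$, then each run event at $w$, and the event that $w$ is expanded, has probability within $3\varepsilon$ of its probability for the canonical plan under $\mu_v$.*
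2. *Each child of $w$ is marked 1 with probability at most the average of the corresponding probabilities for the members accurate at $w$. This probability is zero if there are no such members.*

*Proof.* Clip the numbers $\langle\mathbf z,\mathbf y_{\{x\text{ busy}\}}\rangle$ to $[0,1]$, and let $\rho_w$ be their minimum over $w$ and its ancestors. Only finitely many $\rho_w$ are positive, and $\rho_x\le\rho_w$ for each child $x$ of $w$.

The true busy probabilities are monotone in the same way. So if $v$ is accurate at $w$, then $|\rho_x-\mu_v(x\text{ busy})|\le\varepsilon^2$ for $x=w$ and for all its children. We will expand every cell $w$ with probability exactly $\rho_w$. This keeps errors from accumulating.

We first construct a measure $\nu^*$ on patterns at $w$, of total mass $\rho_w$, in which each child $x$ is marked 2 with mass at least $\rho_x$. If no member is accurate at $w$, put all the mass on the all-2 pattern.

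Otherwise, let $\nu$ be the average, over accurate members, of the law of the canonical pattern restricted to the event that $w$ is busy. Let $b$ be its total mass, and $b_x$ the mass with which $x$ is marked 2. These are within $\varepsilon^2$ of $\rho_w$ and $\rho_x$. Obtain $\nu^*$ in three steps:

- Multiply $\nu$ by $\beta=(1-2\varepsilon)\min\{1,\rho_w/b\}$, with $\beta=0$ if $b=0$.
- Add mass $\rho_w-\beta b$ to the all-2 pattern.
- In every pattern, change to 2 the mark of each child with $b-b_x<\varepsilon$.

A changed child is marked 2 with mass $\rho_w\ge\rho_x$. Any other child has a mark below 2 with mass
$$\beta(b-b_x)\le b-b_x-2\varepsilon^2\le\rho_w-\rho_x,$$
as required.

Now expand each top-level cell $w$ with probability $\rho_w$. At an expanded cell, draw a pattern from $\nu^*/\rho_w$. Expand each child $x$ marked 2 with probability $\rho_x/\nu^*(x\text{ marked }2)$. By induction, every cell $w$ is expanded with probability $\rho_w$, and its pattern has measure $\nu^*$.

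None of the three steps adds mass to a mark 1, which proves property 2.

For property 1, consider a run event. If it involves a changed child, it has $\nu$-mass below $\varepsilon$ and $\nu^*$-mass zero. Otherwise its mass changes by at most $(1-\beta)b\le2\varepsilon+\varepsilon^2$. Finally, its $\nu$-mass is within $2\varepsilon^2$ of its probability for any accurate member. The total is at most $2\varepsilon+3\varepsilon^2\le3\varepsilon$. ∎

*Proof of Theorem 2.* Step 5 does at least as well on each bucket as the clock decoded from Lemma 5. We compare these decoded clocks with the relaxation, taking expectations over all random choices.

*Payoffs.* Apply Lemmas 4 and 5 at the home of each exposure. By Lemma 3, its term loses at most $4(3\varepsilon+\varepsilon^2/k')\le13\varepsilon$ times its weight. Together with Lemma 2, the group loses at most $15\varepsilon W$ in payoff.

*Costs.* Say that a real tick *belongs* to $w$ if $w$ is busy and the tick is alone in a child of $w$. A tick belongs to at most one cell, which is determined by the context with that tick in second place. Let $\Omega(w)$ be the total $\omega$-mass of the contexts whose second tick belongs to $w$. By (S1), $\sum_w\Omega(w)\le S$.

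Let $C_v(w)$ be the expected $\bar c_v$-cost, under $\mu_v$, of the ticks belonging to $w$. Since $p_v\le\omega$, we have $C_v(w)\le\eta m\,\Omega(w)$.

All members of a bucket share the same nonincreasing function $\bar c_v$, and decoding moves ticks only to the right. By property 2, the points placed by the pattern at $w$ therefore cost each member at most the average of $C_v(w)$ over the accurate members.

Summed over the accurate members, this is at most the sum of their own values $C_v(w)$. Each inaccurate member pays at most $\eta m\,\Omega(w)$. By Lemma 4 and (3), the expected charge for inaccuracy to a node $v$, over all cells, is at most
$$(\varepsilon^2/k')\,\eta mS\le2\varepsilon\Lambda a_v.$$
With (4), the total cost exceeds that of the relaxation by at most $6\varepsilon\Lambda\sum_{v\in U}a_v$.

Summing over the groups and using Lemma 1,
$$\mathbb E\,I(\mathbb D)\ge\mathrm{OPT}_k-8\varepsilon\Lambda N-15\varepsilon(M-\Lambda N)\ge\mathrm{OPT}_k-15\varepsilon M.\qquad∎$$

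## IV. Performance on unseen cascades

Extra clocks might raise the likelihood merely by overfitting. Because their number does not grow with the data, this can be ruled out.

Fix the network and the timeline, and draw the cascades independently from an arbitrary distribution. Let $M(X)$ be the value of $M$ for a single cascade, with mean $\bar M>0$ and maximum $M_{\max}$. A *model* assigns a clock $\Delta_v$ to each node. Its score $J$ is its expected improvement on a fresh cascade. Let $J^*$ be the best score of a model with $k$ clocks of at most $f$ ticks each.

**Theorem 3.** *For all $k$ and $\varepsilon\in(0,1/3]$ there is a constant $C$ with the following property. If $f\ge1$, $\eta f\le\Lambda$ and*
$$m\ge C\,(M_{\max}/\bar M)\,(n+f\ln T),$$
*then a polynomial-time variant of SPARE returns a model with $2^{O(k\log(2k)/\varepsilon^5)}$ clocks and $\mathbb EJ\ge J^*-17\varepsilon\bar M$.*

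*Proof.* Cap each $F_U$ at $f$, and restrict Step 5 to paths with at most $f'=k'f/\varepsilon$ ticks. Assign each node the clock of its bucket. The proof of Lemma 1 never adds ticks to a clock, so it applies with these caps to a model attaining $J^*$.

By property 2 of Lemma 5, a decoded clock has at most $\sum_w\Omega(w)\le k'f$ ticks in expectation. Replace it by $\emptyset$ when it has more than $f'$ ticks, which happens with probability at most $\varepsilon$. This lowers costs and loses at most $\varepsilon M$ in expected payoff. The output's average improvement on the sample is thus at least $J^*-16\varepsilon\bar M$ in expectation.

With $K$ clocks there are at most $K^nT^{Kf'}$ possible outputs. Let $\mathcal H=O_{k,\varepsilon}(n+f\ln T)$ be the logarithm of twice this number.

By (1), a model's improvement on $X$, plus the constant $\eta\sum_v|\Delta_v|$, has absolute value at most $C_0M(X)$, where $C_0=1+k'/\varepsilon$. Its second moment is at most $C_0^2M_{\max}\bar M$. Bernstein's inequality and a union bound show that the expected largest deviation of a sample average from its score is
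$$O\Big(C_0\sqrt{M_{\max}\bar M\,\mathcal H/m}+C_0M_{\max}\mathcal H/m\Big).$$
This is at most $\varepsilon\bar M$ when $C$ is large enough. ∎

For cascades of bounded size and comparable weight, with $k$ and $\varepsilon$ fixed, $O(n+f\log T)$ observed activations therefore suffice.

## V. Related Work

Network clocks, the single-clock dynamic program and the NP-hardness of kOC are due to [1]. Magner, Kaminski and Bogdanov [6] estimate a single true clock on Erdős–Rényi graphs. We know of no earlier valid approximation guarantee for multiple clocks.

kOC is a segmentation problem in the sense of Kleinberg, Papadimitriou and Raghavan [7]. Sampling yields approximation schemes for some dense problems of this kind [7, 8]. In cascade data, a few sampled users may say nothing about most of the timeline.

Several of our tools have earlier sources. Hyperplane rounding is due to Goemans and Williamson [9], and Karger, Motwani and Sudan [10] use several hyperplanes to form color classes. Raghavendra and Steurer [11] merge variables with similar projected vectors and solve the merged instance, for constraints of bounded arity and alphabet. The estimator $\mathbf z$ is familiar from one-bit compressed sensing [12], and randomly shifted dissections from Arora's approximation scheme [13]. The new step is to combine the estimates into a valid clock across an unbounded number of scales, while controlling the cost of its ticks.

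Our reduction follows the long-code framework and the decoding argument of Khot, Kindler, Mossel and O'Donnell [5], and relies on the stability theorem of [4].

## VI. Conclusion

Spare clocks make the multi-clock problem tractable up to a small additive error. On every instance, $2^{O(k\log(2k)/\varepsilon^5)}$ clocks found in polynomial time come within $\varepsilon M$ of the best $k$ in expectation. Under Unique Games hardness, $2^{\Omega(k)}$ clocks are needed for small fixed $\varepsilon$. The logarithmic gap in the exponent and the best dependence on $\varepsilon$ remain open.

## References

[1] D. J. DiTursi, G. A. Katsios, P. Bogdanov. Network clocks: Detecting the temporal scale of information diffusion. arXiv:1709.04015, 2017.

[2] S. Khot. On the power of unique 2-prover 1-round games. *STOC*, 2002.

[3] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

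[4] E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics* 171, 2010.

[5] S. Khot, G. Kindler, E. Mossel, R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Computing* 37, 2007.

[6] A. Magner, C. Kaminski, P. Bogdanov. Temporal scale estimation for oversampled network cascades: Theory, algorithms, and experiments. arXiv:2109.10937, 2021.

[7] J. Kleinberg, C. Papadimitriou, P. Raghavan. Segmentation problems. *J. ACM* 51, 2004.

[8] N. Alon, B. Sudakov. On two segmentation problems. *J. Algorithms* 33, 1999.

[9] M. Goemans, D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42, 1995.

[10] D. Karger, R. Motwani, M. Sudan. Approximate graph coloring by semidefinite programming. *J. ACM* 45, 1998.

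[11] P. Raghavendra, D. Steurer. How to round any CSP. *FOCS*, 2009.

[12] Y. Plan, R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Trans. Information Theory* 59, 2013.

[13] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45, 1998.
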